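\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[left=31mm,right=31mm,top=30mm,bottom=24mm]{geometry}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Bern}{\mathrm{Bern}}

\title{On the price of individual rationality for selfish experts under bandit feedback:\\ A lower bound for tracking and a matching algorithm}
\author{Claude}
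\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prediction with selfish experts under bandit feedback, a learner hires one of $K$ forecasters in each of $T$ rounds, and the forecaster reports so as to maximize its chance of being hired again. \citet{mortazavi2024} showed that the truthful algorithm WSU-UX has regret $\Omega(T^{2/3})$ on a sequence where the better expert changes once. \citet{zimmert2024} then found truthful algorithms with regret $\tilde O(\sqrt{KT})$, so the exponent $2/3$ appeared to be a defect of one algorithm. We show that, once the comparator is allowed a single switch, it applies to every \emph{individually rational} algorithm, meaning that a truthful expert never expects its selection probability to fall. This is a standard axiom for wagering mechanisms, and WSU-UX satisfies it. Let $\R_S$ be the worst-case regret against comparators with $S$ switches. We prove that every individually rational algorithm, even with memory and randomization, has
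$\R_S=\tilde\Omega\bigl(\min\{T,\ T\sqrt{KS/\R_0}\}\bigr)$.
We also construct truthful, individually rational algorithms that attain this whole trade-off up to logarithmic factors, for all $S$ simultaneously. Hence the minimax rate is $(KS)^{1/3}T^{2/3}$ in place of the classical $\sqrt{KST}$, and optimal static regret forces regret of order $T^{3/4}$ against one switch. We also determine how the price disappears as individual rationality is relaxed.
\end{abstract}

\section{Introduction}

In the bandit version of prediction with expert advice, a learner faces $T$ binary events and can consult one of $K$ experts about each. The consulted expert reports a probability, the outcome is revealed, and the learner suffers the squared error of the report. Algorithm~\ref{alg:protocol} shows the protocol. If the experts are honest, this is an adversarial multi-armed bandit problem. The learner can then guarantee regret $\tilde O(\sqrt{KT})$ against the best expert, and $\tilde O(\sqrt{KST})$ against the best sequence of experts with $S\ge1$ switches \citep{auer2002}.\footnote{The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ln(KT)$.}

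\begin{algorithm}[t]
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
The learner announces a distribution $\pi_t$ over $[K]$ and draws $I_t\sim\pi_t$.\;
Expert $I_t$ forms a belief $b_{t,I_t}\in[0,1]$ and gives a report $r_t\in[0,1]$.\;
The outcome $y_t\in\{0,1\}$ is revealed, and the learner suffers $\ell(r_t,y_t)=(r_t-y_t)^2$.\;
}
\caption{Protocol for prediction with selfish experts under bandit feedback}
\label{alg:protocol}
\end{algorithm}

\citet{roughgarden2017} began the study of experts who report strategically to improve their reputation. In the model of \citet{freeman2020}, which we adopt, expert $i$ wants to maximize its next selection probability $\pi_{t+1,i}$. Freeman et al.\ treated probability as money and redistributed it with the weighted-score wagering mechanism of \citet{lambert2008}. Their bandit algorithm WSU-UX inherits two guarantees from that mechanism:
\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=1.5em]
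\item Incentive compatibility (IC): an expert maximizes its expected reputation by reporting its belief.
\item Individual rationality (IR): an expert who does so does not expect to lose reputation, and so has no reason to want its standing frozen for a round.
\end{itemize}

The regret bound of WSU-UX is $O((K\ln K)^{1/3}T^{2/3})$. \citet{mortazavi2024} proved that no valid tuning improves the exponent of $T$. Their loss sequence has two phases. The first drives the probability of one expert down, and the second makes that expert the better one. Their proof follows the WSU-UX update step by step and does not cover other algorithms. \citet{zimmert2024} later obtained IC algorithms with regret $\tilde O(\sqrt{KT})$. One of them, LB-Prod, is also IR (see Section~\ref{sec:wagering}). Against a fixed expert, therefore, the two guarantees together cost at most a logarithmic factor.

\paragraph{Main question}
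Is the slow recovery that \citet{mortazavi2024} found in WSU-UX a feature of that algorithm alone, or of every algorithm that offers the experts the guarantees of a wagering mechanism?

\paragraph{Contribution}
We show that it is a feature of every IR algorithm, and that it becomes visible as soon as the comparator may switch once. Let $\R_S$ be the worst-case regret against comparators with at most $S$ switches. Up to logarithmic factors, the best regret guarantees available to IR algorithms form the one-parameter family
\begin{align}
\R_S\approx\min\Bigl\{T,\ B+T\sqrt{KS/B}\Bigr\}\quad\text{for all }S\ge0,\qquad\text{where }\sqrt{KT}\le B\le T. \label{eq:frontier}
\end{align}
Theorem~\ref{thm:main} is the lower bound, and it assumes nothing about the algorithm except IR. Theorem~\ref{thm:upper} attains \eqref{eq:frontier} with an algorithm that is both IR and strictly IC. Table~\ref{tab:rates} lists some consequences. We also find the minimax regret when an expert may lose an $\varepsilon$ fraction of its reputation per round in expectation (Theorem~\ref{thm:eps}). The price comes from combining IR with bandit feedback: square-root rates return if we keep only IC, or if we keep both guarantees under full information (Appendix~\ref{app:full}).

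\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Objective & Honest experts & IC and IR\\
\midrule
$\R_0$ (previously known) & $\sqrt{KT}$ & $\sqrt{KT}$\\
$\R_S$ for $S\ge1$ & $\sqrt{KST}$ & $(KS)^{1/3}T^{2/3}$\\
$\R_1$ subject to $\R_0=\tilde O(\sqrt{KT})$ & $\sqrt{KT}$ & $K^{1/4}T^{3/4}$\\
Dynamic regret with variation budget $V\ge1$ & $(KV)^{1/3}T^{2/3}$ & $(KV)^{1/4}T^{3/4}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates under bandit feedback, up to logarithmic factors and capped at $T$. The last three entries of the right column are proved here.}
\label{tab:rates}
\end{table}

\section{Model and preliminaries}

\subsection{Problem setting}

Throughout, $K,T\ge2$. The beliefs $b_{t,i}$ and outcomes $y_t$ are fixed before the game, and we write $\ell_{t,i}=\ell(b_{t,i},y_t)$. The learner knows $K$ and $T$, and may compute $\pi_t$ from the entire history and from fresh random bits. Let $\F_{t-1}$ be everything the learner knows just before drawing $I_t$, including $\pi_t$, and let $\E_{t-1}$ denote expectation given $\F_{t-1}$.

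\begin{definition}
For an integer $S\ge0$, the \emph{worst-case regret with $S$ switches} of an algorithm is
\begin{align*}
\R_S=\sup\ \E\Biggl[\sum_{t=1}^T\ell_{t,I_t}-\sum_{t=1}^T\ell_{t,i_t}\Biggr].
\end{align*}
Here the experts report their beliefs. The supremum is over all beliefs, all outcomes, and all sequences $i_1,\dots,i_T$ such that $i_t\ne i_{t+1}$ for at most $S$ values of $t$.
\end{definition}

Thus $\R_0$ is the usual static belief regret, and $0<\R_0\le\R_1\le\dots\le T$. To define the incentive properties, fix a history $\F_{t-1}$. For $\boldsymbol r\in[0,1]^K$ and $y\in\{0,1\}$, let $\Gamma_{t,i}(\boldsymbol r,y)$ be the expectation of $\pi_{t+1,i}$ when the outcome is $y$ and each expert $j$ would report $r_j$ if selected. The expectation is over $I_t$ and the learner's fresh random bits.

\begin{definition}[after \citealp{lambert2008,freeman2020}]\label{def:ir}
An algorithm is \emph{incentive-compatible} if, for every round $t$, history, expert $i$, belief $b$ and report vector $\boldsymbol r$,
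\begin{align*}
\E_{y\sim\Bern(b)}\bigl[\Gamma_{t,i}((b,\boldsymbol r_{-i}),y)\bigr]\ge\E_{y\sim\Bern(b)}\bigl[\Gamma_{t,i}(\boldsymbol r,y)\bigr].
\end{align*}
It is \emph{strictly} IC if equality holds only for $r_i=b$. For $\varepsilon\in[0,1]$, it is \emph{$\varepsilon$-individually rational} if, under the same quantifiers,
\begin{align*}
\E_{y\sim\Bern(b)}\bigl[\Gamma_{t,i}((b,\boldsymbol r_{-i}),y)\bigr]\ge(1-\varepsilon)\,\pi_{t,i}.
\end{align*}
It is \emph{individually rational} if this holds with $\varepsilon=0$.
\end{definition}

\subsection{Motivation for tracking}

\citet{mortazavi2024} motivate bandit feedback with an agency that funds one forecaster from its roster to study each event. Over a long contract, forecasters gain and lose access to good data, so the agency would like to follow whoever is currently best. It would also like to promise that a forecaster who reports the true probability will not be demoted in expectation. The first wish asks for small $\R_S$, and the second is IR. The usual way to track is to keep returning a little probability to forecasters who have done badly. That probability is taken from the leader even when the leader is right, which breaks the promise.

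\subsection{Connection to wagering mechanisms}\label{sec:wagering}

Let $\hat\ell_{t,i}=\one[I_t=i]\,\ell(r_t,y_t)/\pi_{t,i}$. Suppose that the learner assigns each expert a stake $s_{t,i}>0$ determined by $\F_{t-1}$. The weighted-score wagering mechanism, applied to the estimated losses, gives the update
\begin{align}
\pi_{t+1,i}=\pi_{t,i}-s_{t,i}\bigl(\hat\ell_{t,i}-\hat c_t\bigr),\qquad \hat c_t=\frac{\sum_js_{t,j}\hat\ell_{t,j}}{\sum_js_{t,j}}. \label{eq:wager}
\end{align}
This update preserves total probability. The next lemma is the argument of \citet{lambert2008}.

\begin{lemma}\label{lem:wager}
An algorithm of the form \eqref{eq:wager} whose probabilities always stay positive is strictly IC and IR.
\end{lemma}
\begin{proof}
The estimates are unbiased, so
\begin{align*}
\Gamma_{t,i}(\boldsymbol r,y)=\pi_{t,i}+\sum_{j\ne i}\frac{s_{t,i}s_{t,j}}{\sum_ks_{t,k}}\bigl(\ell(r_j,y)-\ell(r_i,y)\bigr).
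\end{align*}
Both properties follow because $r=b$ is the unique minimizer of $\E_{y\sim\Bern(b)}[\ell(r,y)]$.
\end{proof}

In terms of its sampling distribution, WSU-UX with learning rate $\eta$ and exploration rate $\gamma$ is the case $s_{t,i}=\eta(\pi_{t,i}-\gamma/K)$. LB-Prod is the case $s_{t,i}=\eta\pi_{t,i}^2$. Our lower bounds do not assume the form \eqref{eq:wager}.

\subsection{Existing bandit results}

For two experts and non-trivial hyperparameters, \citet{mortazavi2024} bound the static regret of WSU-UX from below by a constant times $1/\eta+\eta KT/\gamma+\gamma T$. Minimized over $\eta$, this expression is of order
\begin{align}
\gamma T+\sqrt{KT/\gamma}. \label{eq:source}
\end{align}
With $\gamma=B/T$, this is the case $S=1$ of \eqref{eq:frontier}. So the formula for the static regret of one algorithm turns out to describe the one-switch regret of the whole class. \citet{zimmert2024} escape \eqref{eq:source} for static regret, either by biasing the losses or by using LB-Prod. \citet{komiyama2025} obtain static regret $\tilde O(K^{1/3}T^{2/3})$ for experts who look more than one round ahead. We know of no earlier lower bound that separates IR algorithms from unconstrained ones in switching regret.

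For honest experts, \citet{zhang2026} recently showed that a single algorithm achieves $\R_S=\tilde O(\sqrt{K(S+1)T})$ for all $S$ against an oblivious adversary. The lower bound closest to ours in form is that of \citet{garivier2011}: small regret on a stationary instance forces large regret on a switching one, with a product of order at least $T$. As in their proof, we improve an arm that the learner seldom observes. Their bound is compatible with both regrets being of order $\sqrt T$, whereas ours is not.

Learning rules under which the expected probability of the best action increases were studied in economics by \citet{borgers2004}, who noted that such rules have no expected movement when all actions are equally good. We use a one-sided version of this fact. The rate $T^{2/3}$ also arises for deterministic truthful pay-per-click auctions, which must separate exploration from exploitation \citep{babaioff2014,devanur2009}. Randomization removes that barrier, even for adversarial clicks \citep{hu2026}. It does not remove ours.

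\section{Regret lower bound for individually rational algorithms}

\subsection{Exploration in EXP3.S and in individually rational algorithms}

Suppose that one expert has been much better than the rest for $T/2$ rounds. Any algorithm must by then have lowered some other expert $k$ to a probability of about $\R_0/(KT)$. Now let all experts become equally good. Exploration has become free, and the tracking algorithm EXP3.S of \citet{auer2002} takes advantage of this by gradually restoring the probability of $k$.

An IR algorithm cannot do so. None of the other experts may lose probability in expectation, so $k$ may not gain any. Over the remaining rounds the learner therefore sees only about $\R_0/K$ reports from $k$, and it would miss an advantage of order $\sqrt{K/\R_0}$. This suggests $\R_1\gtrsim T\sqrt{K/\R_0}$. In effect, every IR algorithm has a fixed exploration rate $\gamma\approx\R_0/T$. The main work is to make this argument last through $S$ switches.

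\subsection{Lower bound proof}

\begin{theorem}\label{thm:main}
Let $1\le S\le T/2$ and $\Lambda=\ln(8S)$. Every IR algorithm satisfies
\begin{align*}
\R_S\ge10^{-5}\,T\,\min\Biggl\{\frac1\Lambda,\ \sqrt{\frac{KS}{\R_0\Lambda}}\Biggr\}.
\end{align*}
\end{theorem}

Since $\R_0\le\R_1$, the case $S=1$ gives $\R_1=\Omega(K^{1/3}T^{2/3})$ for $T\ge K$. The theorem also rules out adaptation to an unknown number of switches. An IR algorithm with $\R_1=\tilde O(K^{1/3}T^{2/3})$ must have $\R_S=\tilde\Omega(\min\{T,S^{1/2}K^{1/3}T^{2/3}\})$, whereas tuning for $S$ would replace $S^{1/2}$ by $S^{1/3}$.

All our instances have the following form, in which every expert is calibrated.

\begin{definition}\label{def:profile}
A \emph{profile} is an array $q\in[0,1]^{T\times K}$. It generates beliefs and outcomes as follows. In each round, independently, $y_t$ is a fair bit and $U_t$ is an independent uniform variable on $(0,1)$. If $U_t\le q_{t,i}$, then expert $i$ is \emph{informed} and $b_{t,i}=y_t$. Otherwise $b_{t,i}=1/2$. We define
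\begin{align*}
\Reg(q)=\frac14\,\E\Biggl[\sum_{t=1}^T\Bigl(\max_iq_{t,i}-q_{t,I_t}\Bigr)\Biggr].
\end{align*}
We write $q^\circ$ for the profile with $q^\circ_{t,1}=1$ and $q^\circ_{t,i}=0$ for all $t$ and all $i\ne1$.
\end{definition}

The expected loss of expert $i$ in round $t$ is $(1-q_{t,i})/4$. Hence $\Reg(q)\le\R_S$ whenever some sequence with at most $S$ switches maximizes $q_{t,i}$ in every round. In particular, $\Reg(q^\circ)\le\R_0$.

We split the proof of Theorem~\ref{thm:main} into two cases:
\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=1.5em]
\item the trivial case $\R_0>KT/256$, where $\R_S\ge\R_0>T/128$ and we are done;
\item the non-trivial case $\R_0\le KT/256$.
\end{itemize}

\subsection{High-level proof for the non-trivial case}

We use a random profile with two phases.

\begin{definition}\label{def:hard}
Fix an expert $k\ne1$, a round $t_0\le\lceil T/2\rceil$, an integer $1\le S\le T/2$ and a gap $\Delta\in(0,1/2)$. Let $\tau=\lfloor T/(2S)\rfloor$.
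\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=1.5em]
\item Phase 1 consists of the rounds $t<t_0$. Here $q$ agrees with $q^\circ$.
\item Phase 2 consists of the next $S$ blocks of $\tau$ rounds each. Each block is independently \emph{good} with probability $1/3$ and \emph{bad} otherwise. We set $q_{t,k}=1/2+\Delta$ in good blocks, $q_{t,k}=1/2-\Delta$ in bad blocks, and $q_{t,j}=1/2$ for all $j\ne k$.
\end{itemize}
In the remaining rounds, all entries of $q$ are $1/2$.
\end{definition}

Phase 2 has between $T/4$ and $T/2$ rounds and fits within the horizon. Consider the comparator that follows expert $1$ in Phase 1 and in bad blocks, follows expert $k$ in good blocks, and does not move after Phase 2. It is optimal in every round and switches at most $S$ times. So $\Reg(q)\le\R_S$ for every realization of $q$.

\begin{theorem}\label{thm:core}
Consider an IR algorithm and a number $B$ with $\Reg(q^\circ)\le B$ and $0<B\le KT/256$. Let $1\le S\le T/2$, $\Lambda=\ln(8S)$, and
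\begin{align}
0<\Delta\le\frac1{192}\min\Biggl\{\frac1\Lambda,\ \sqrt{\frac{KS}{B\Lambda}}\Biggr\}. \label{eq:delta}
\end{align}
Then for some $k$ and $t_0$, the profile of Definition~\ref{def:hard} satisfies $\E_q[\Reg(q)]\ge\Delta T/384$.
\end{theorem}

Taking $B=\R_0$ and the largest permitted $\Delta$ proves Theorem~\ref{thm:main} in the non-trivial case, because $192\cdot384<10^5$.

\subsubsection{Proof of Theorem~\ref{thm:core}}

Let $p=128B/(KT)\le1/2$. We state three claims and prove them in Section~\ref{sec:claims}.

\begin{claim}[Some expert starts low]\label{cl:start}
There are $k\ne1$ and $t_0\le\lceil T/2\rceil$ such that $\E[\pi_{t_0,k}]\le p/8$ under $q^\circ$.
\end{claim}

Fix this $k$ and $t_0$. The distribution $\pi_{t_0}$ depends only on Phase 1, so the same bound holds under $q$. From now on, probabilities include the randomness of $q$.

Let $\xi_t=1$ if $I_t=k$ and $k$ is informed, $\xi_t=-1$ if $I_t=k$ and $k$ is not informed, and $\xi_t=0$ if $I_t\ne k$. For $t$ in Phase 2, let $Z_t$ be the sum of $\xi_u$ over the rounds $u<t$ in the same block as $t$. Define
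\begin{align*}
\sigma=\min\Bigl\{t\text{ in Phase 2}:\ \pi_{t,k}\ge p\ \text{ or }\ Z_t\ge\tfrac1{8\Delta}\Bigr\},
\end{align*}
with $\sigma=\infty$ if there is no such round. The event $\{\sigma>t\}$ is determined by $\F_{t-1}$.

\begin{claim}[Reputation rarely rises first]\label{cl:rep}
$\Pr(\sigma<\infty\text{ and }\pi_{\sigma,k}\ge p)\le1/8$.
\end{claim}

\begin{claim}[Evidence rarely arrives first]\label{cl:evidence}
$\Pr\bigl(\sigma<\infty\text{ and }Z_\sigma\ge\frac1{8\Delta}\bigr)\le1/8$.
\end{claim}

By Claims~\ref{cl:rep} and~\ref{cl:evidence}, $\Pr(\sigma<\infty)\le1/4$. Fix a round $t$ of Phase 2. With probability at least $1/3-1/4=1/12$, its block is good and $\sigma=\infty$. On that event $\pi_{t,k}<1/2$. Every round contributes a non-negative amount to $\Reg(q)$, so
\begin{align*}
\E_q[\Reg(q)]\ge\frac\Delta4\sum_{t\text{ in Phase 2}}\E\bigl[\one[t\text{ is in a good block}]\,(1-\pi_{t,k})\bigr]\ge\frac\Delta4\cdot\frac T4\cdot\frac1{24}=\frac{\Delta T}{384}.
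\end{align*}
This proves Theorem~\ref{thm:core}.\qed

\subsubsection{Why the claims need care}

The natural way to handle $S$ switches is to repeat the one-switch construction. Each copy of Phase 1 then lasts only about $T/S$ rounds, and we lose control of $\pi_{t,k}$ at the level $\R_0/(KT)$. Repetition gives the minimax rate (Appendix~\ref{app:eps}), but it does not give the dependence on $S$ in Theorem~\ref{thm:main}.

So we lower the probability of $k$ only once, and we must keep it low through $S$ blocks. A comparison with a single null instance does not suffice, because the divergence accumulated over the blocks can be of order $S/\Lambda$. Indeed, the learner may know $k$ and the distribution of $q$, and may want to explore $k$ more. We use IR to prevent this. Good blocks are in the minority, so $k$ looks no better than the others until the current block has supplied real evidence in its favor. Until then its probability cannot grow in expectation, and while its probability is small the evidence is unlikely to arrive. The stopping time $\sigma$ lets us use these two facts together without circularity.

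\section{Showing the claims}\label{sec:claims}

The following lemma is the only place where the proof uses IR. It relies on bandit feedback. Under full information, the learner could recognize a good block by seeing $k$ informed while the others are not.

\begin{lemma}\label{lem:drift}
Run an IR algorithm on the profile of Definition~\ref{def:hard}. Let $t$ be in Phase 2, and let $\mu_t=\E_{t-1}[q_{t,k}]$. On the event $\{\mu_t\le1/2\}$,
\begin{align*}
\E_{t-1}[\pi_{t+1,k}]\le\pi_{t,k}.
\end{align*}
\end{lemma}
\begin{proof}
Condition on $\F_{t-1}$ with $\mu_t\le1/2$. The learner computes $\pi_{t+1}$ from $(I_t,r_t,y_t)$ and fresh random bits. Here $I_t\sim\pi_t$ and $y_t$ is an independent fair bit. Given both, the selected expert is informed with probability $\mu_t$ if $I_t=k$, and with probability $1/2$ otherwise. The conditional law of $\pi_{t+1}$ is therefore unchanged if we generate round $t$ with $q_{t,k}$ replaced by the number $\mu_t$.

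In this modified round, all experts $j\ne k$ share a belief $\beta\in\{0,1/2,1\}$. Since $\mu_t\le1/2$, expert $k$ is informed only when they are. So, given the whole belief vector $\boldsymbol b$, the outcome has law $\Bern(\beta)$. Definition~\ref{def:ir} with $b=\beta$ and $\boldsymbol r=\boldsymbol b$ gives $\E_{t-1}[\pi_{t+1,j}\mid\boldsymbol b]\ge\pi_{t,j}$ for each $j\ne k$. Averaging over $\boldsymbol b$ and summing over $j\ne k$ gives $1-\E_{t-1}[\pi_{t+1,k}]\ge1-\pi_{t,k}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:start}]
Under $q^\circ$ we have $\sum_{t=1}^T\sum_{k\ne1}\E[\pi_{t,k}]=4\Reg(q^\circ)\le4B$. There are $(K-1)\lceil T/2\rceil\ge KT/4$ permitted pairs $(k,t_0)$. One of them has $\E[\pi_{t_0,k}]\le16B/(KT)=p/8$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:rep}]
The likelihood of a history depends on the types of the blocks only through the reports of expert $k$ in Phase 2. Each informed report contributes a factor $q_{u,k}$, and each uninformed report a factor $1-q_{u,k}$. The types are independent. So, given $\F_{t-1}$, the odds that the block containing $t$ is good are
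\begin{align*}
\frac12\Bigl(\frac{1+2\Delta}{1-2\Delta}\Bigr)^{Z_t}.
\end{align*}
Since $\Delta\le1/10$, we have $\ln\frac{1+2\Delta}{1-2\Delta}\le\frac{4\Delta}{1-2\Delta}\le5\Delta$. On $\{\sigma>t\}$ we have $Z_t<1/(8\Delta)$, so the odds are at most $e^{5/8}/2<1$, and hence $\mu_t\le1/2$.

By Lemma~\ref{lem:drift}, the stopped process $\pi_{\min\{t,\sigma\},k}$ is a non-negative supermartingale over Phase 2. By Claim~\ref{cl:start}, its initial expectation is at most $p/8$. By the maximal inequality for non-negative supermartingales, it reaches $p$ with probability at most $1/8$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:evidence}]
Let $n=\max\{\Lambda,\,64B/(KS)\}$ and $\theta=\sqrt{\Lambda/n}\le1$. Then $p\tau\le n$, and \eqref{eq:delta} gives $\Delta\le1/(24\sqrt{n\Lambda})$.

Condition on $q$ and fix a block, with first round $t_1$. We have $\cosh\theta-1\le\theta^2$ and $\sinh\theta\le3\theta/2$. So for $t$ in the block, on $\{\sigma>t\}$,
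\begin{align*}
\E\bigl[e^{\theta\xi_t}\mid\F_{t-1},q\bigr]=1+\pi_{t,k}\bigl(\cosh\theta-1+(2q_{t,k}-1)\sinh\theta\bigr)\le\exp\bigl(p(\theta^2+3\Delta\theta)\bigr).
\end{align*}
It follows that
\begin{align*}
X_t=\exp\Biggl(\sum_{t_1\le u<\min\{t,\sigma\}}\bigl(\theta\xi_u-p(\theta^2+3\Delta\theta)\bigr)\Biggr)
\end{align*}
is a non-negative supermartingale over the block, with $X_{t_1}=1$. If $\sigma$ lies in this block and $Z_\sigma\ge1/(8\Delta)$, then
\begin{align*}
\ln X_\sigma\ge\frac\theta{8\Delta}-n\theta^2-3n\Delta\theta\ge3\Lambda-\Lambda-\frac18\ge\Lambda.
\end{align*}
By the maximal inequality, this has probability at most $e^{-\Lambda}=1/(8S)$. A union bound over the $S$ blocks finishes the proof.
\end{proof}

\section{Tightness of the lower bound}

\subsection{A matching wagering algorithm}

An IR algorithm cannot subsidize a discredited expert from the others' probability. It can, however, keep part of that expert's own probability out of the betting and release it later. In Algorithm~\ref{alg:accounts}, each expert owns a reserve and $M+1$ accounts. Account $0$ bets like LB-Prod and secures the static regret. Each other account adds a linear stake like that of WSU-UX, with its own learning rate, and receives a small deposit from the expert's reserve in every round. All accounts bet in one common pool. Deposits do not change an expert's total, so the update has the form \eqref{eq:wager}.

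\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$B\in[\sqrt{KT},\,T/4]$}
Set $\gamma=B/T$, \ $\kappa=\sqrt{K\ln(T)/T}$, \ $M=\lceil\frac12\log_2(\gamma T/K)\rceil$, \ $d=\gamma/(KT^2)$.\;
Set $\eta_0=d_0=0$. For $1\le m\le M$, set $\eta_m=2^{-m-1}\gamma/K$ and $d_m=d$.\;
Define the stake functions $w_m(a)=a(\eta_m+\kappa a)$ for $0\le m\le M$.\;
For each $i$, set $a_{1,i,0}=(1-2\gamma)/K$ and $a_{1,i,m}=d$ for $1\le m\le M$.\;
\For{$t=1,\dots,T$}{
Set the reserve $v_t=2\gamma/K-tMd$ and announce $\pi_{t,i}=v_t+\sum_{m=0}^Ma_{t,i,m}$.\;
Set the stakes $s_{t,i}=\sum_{m=0}^Mw_m(a_{t,i,m})$.\;
Draw $I_t\sim\pi_t$, observe $r_t$ and $y_t$, and compute $g_{t,i}=\hat\ell_{t,i}-\hat c_t$ as in \eqref{eq:wager}.\;
Update $a_{t+1,i,m}=a_{t,i,m}-w_m(a_{t,i,m})\,g_{t,i}+d_m$ for all $i$ and $m$.\;
}
\caption{Wagering with reserves}
\label{alg:accounts}
\end{algorithm}

The quadratic stakes and the potentials for account $0$ come from \citet{zimmert2024}. The deposits are a self-financed form of Fixed Share \citep{herbster1998}, close to the sleeping weights of \citet{koolen2012}. Using one learning rate per time scale is a standard device in adaptive regret \citep{daniely2015}.

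\begin{theorem}\label{thm:upper}
Let $T\ge16K\ln T$ and $\sqrt{KT}\le B\le T/4$. Algorithm~\ref{alg:accounts} is strictly IC and IR, and for all $S\ge0$ it satisfies
\begin{align*}
\R_S\le15\sqrt{\ln T}\,\Bigl(B+T\sqrt{KS/B}\Bigr).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. To obtain \eqref{eq:frontier}, take any IR algorithm. It has $\R_0=\Omega(\sqrt{KT})$ by the classical lower bound for binary losses \citep{auer2002}, since every binary loss table arises from some beliefs and outcomes. Let $B$ be the point of $[\sqrt{KT},T/4]$ nearest to its $\R_0$. By Theorem~\ref{thm:main} and the inequality $\R_S\ge\R_0$, Algorithm~\ref{alg:accounts} with this $B$ is at least as good for every $S$, up to logarithmic factors.

\subsection{Approximate individual rationality}

\begin{theorem}\label{thm:eps}
Let $S\ge1$, $\varepsilon\in[0,1]$ and $T\ge\max\{4KS,\,16K\ln T\}$. With the convention $1/0=\infty$, define
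\begin{align*}
F=\max\Bigl\{\sqrt{KST},\ \min\bigl\{(KS)^{1/3}T^{2/3},\ S\sqrt{K/\varepsilon}\bigr\}\Bigr\}.
\end{align*}
Every $\varepsilon$-IR algorithm has $\R_S\ge F/1000$. Some strictly IC and $\varepsilon$-IR algorithm has $\R_S\le30F\ln T$.
\end{theorem}

Thus the full price is paid as long as $\varepsilon\le K^{1/3}(S/T)^{4/3}$, and the classical rate returns at $\varepsilon=S/T$. The proof is in Appendix~\ref{app:eps}.

\subsection{Gradually changing experts}

Suppose that beliefs and outcomes are drawn independently across rounds, with mean losses $\bar\ell_{t,i}$ satisfying $\sum_{t<T}\max_i|\bar\ell_{t+1,i}-\bar\ell_{t,i}|\le V$. Let $\mathcal D_V$ be the supremum of $\E[\sum_t(\bar\ell_{t,I_t}-\min_i\bar\ell_{t,i})]$ over such instances. For honest experts, the minimax rate is $\tilde\Theta((KV)^{1/3}T^{2/3})$ \citep{besbes2014}. Our hard profile has only one large jump, so it gives a separation in this model too.

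\begin{corollary}\label{cor:variation}
Let $T\ge16K\ln T$ and $1\le V\le T/K$. Every IR algorithm has $\mathcal D_V\ge10^{-5}(KV)^{1/4}T^{3/4}/\ln(4T)$. Some strictly IC and IR algorithm has $\mathcal D_V\le38(KV)^{1/4}T^{3/4}\sqrt{\ln T}$.
\end{corollary}

The proof is in Appendix~\ref{app:variation}. In all three results of this section, we leave the exact logarithmic factors open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $L=\ln T$. The assumptions give $T\ge100$, $\sqrt{K/T}\le\gamma\le1/4$ and $4\le\gamma T/K\le T/8$. Consequently,
\begin{align}
\kappa\le\min\bigl\{\tfrac14,\gamma\sqrt L\bigr\},\qquad 2\le M+1\le2L,\qquad \frac14\sqrt{\frac\gamma{KT}}\le\eta_M\le\frac12\sqrt{\frac\gamma{KT}},\qquad\ln\frac1d\le3L. \label{eq:params}
\end{align}
Let $W_t=\sum_js_{t,j}$, and let $c_t=\sum_js_{t,j}\ell_{t,j}/W_t\in[0,1]$ be the average loss in the pool. Under truthful reports, $\E_{t-1}[g_{t,i}]=\ell_{t,i}-c_t$. We first compare the learner with the pool, and then compare the pool with each expert.

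\subsection{Validity and second moments}

\begin{lemma}\label{lem:valid}
For any reports and outcomes, and all $t\le T+1$, the vector $\pi_t$ is a distribution with $\pi_{t,i}\ge\gamma/K$. All accounts lie in $(0,1]$, and $a_{t,i,m}\ge d$ for $m\ge1$. Moreover, for $t\le T$,
\begin{align*}
z_{t,i,m}:=(\eta_m+\kappa a_{t,i,m})\,g_{t,i}\le1/2.
\end{align*}
The algorithm is strictly IC and IR.
\end{lemma}
\begin{proof}
Since $(T+1)M\le T^2$, we have $\gamma/K\le v_t\le2\gamma/K$ for $t\le T+1$. The vector $\pi_1$ is uniform. Suppose that the accounts are positive in round $t$. Then $\pi_{t,i}\ge\max\{\gamma/K,a_{t,i,m}\}$. Also $g_{t,i}\le1/\pi_{t,i}$, so $z_{t,i,m}\le\eta_1K/\gamma+\kappa\le1/2$. Therefore
\begin{align*}
a_{t+1,i,m}=a_{t,i,m}(1-z_{t,i,m})+d_m>d_m.
\end{align*}
The deposits cancel the decrease in the reserve, so \eqref{eq:wager} holds and total probability is preserved. Induction and Lemma~\ref{lem:wager} finish the proof.
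\end{proof}

The second bound in the next lemma explains why every account has a quadratic stake. It keeps the pool large, so that the fast accounts cannot make $\hat c_t$ too noisy for account $0$.

\begin{lemma}\label{lem:moments}
For all $t$, $i$ and $m$, we have $\E_{t-1}[g_{t,i}^2]\le2K/\gamma$ and $2\kappa a_{t,i,m}\E_{t-1}[g_{t,i}^2]\le5\gamma\sqrt L$.
\end{lemma}
\begin{proof}
Both $\hat\ell_{t,i}$ and $\hat c_t$ are non-negative, so $g_{t,i}^2\le\hat\ell_{t,i}^2+\hat c_t^2$. At most one estimate is non-zero, and hence
\begin{align}
\E_{t-1}[g_{t,i}^2]\le\frac1{\pi_{t,i}}+\sum_j\frac{s_{t,j}^2}{W_t^2\,\pi_{t,j}}. \label{eq:moment}
\end{align}
Each of the two terms is at most $K/\gamma$, which is the first bound.

Let $A$ be the Euclidean norm of the vector of all $K(M+1)$ accounts in round $t$. Then $W_t\ge\kappa A^2$ and $s_{t,j}\le(\eta_1+\kappa A)\pi_{t,j}$. So the sum in \eqref{eq:moment} is at most $(\eta_1+\kappa A)/(\kappa A^2)$. Using $a_{t,i,m}\le\min\{\pi_{t,i},A\}$, we obtain
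\begin{align*}
2\kappa a_{t,i,m}\E_{t-1}[g_{t,i}^2]\le4\kappa+2\eta_1/A.
\end{align*}
The accounts sum to $1-Kv_t\ge1/2$, so $A\ge1/(2\sqrt{K(M+1)})$. Thus $2\eta_1/A\le\gamma\sqrt{(M+1)/K}\le\gamma\sqrt L$. Finally, $4\kappa\le4\gamma\sqrt L$ by \eqref{eq:params}.
\end{proof}

\subsection{The learner against the pool}

\begin{lemma}\label{lem:pool}
$\E\bigl[\sum_{t=1}^T(\ell_{t,I_t}-c_t)\bigr]\le5B\sqrt L$.
\end{lemma}
\begin{proof}
Splitting $\pi_{t,i}$ into reserve and accounts gives
\begin{align}
\E\Biggl[\sum_{t=1}^T(\ell_{t,I_t}-c_t)\Biggr]\le2\gamma T+\sum_{i,m}\E\Biggl[\sum_{t=1}^Ta_{t,i,m}\,g_{t,i}\Biggr]. \label{eq:split}
\end{align}
Fix an account and drop the indices $i,m$ from $a$, $g$ and $z$. The function $\phi(a)=\kappa^{-1}\ln(\eta_m+\kappa a)$ is increasing and concave, with $\phi'(a)=a/w_m(a)$. Hence
\begin{align*}
a_tg_t\le\phi(a_t)-\phi\bigl(a_t-w_m(a_t)g_t\bigr).
\end{align*}

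Suppose that $m\ge1$. Each deposit raises $\phi$ by at most $d/\eta_m$, and $a_{T+1}\ge d=a_1$. So $\sum_ta_tg_t\le Td/\eta_m$. By \eqref{eq:params}, all such accounts together contribute at most $2KTd/\eta_M\le8\sqrt{\gamma K/T}\le1$.

Suppose that $m=0$. Then $\sum_ta_tg_t\le\kappa^{-1}\ln(a_1/a_{T+1})$. Moreover,
\begin{align*}
\frac1{a_{t+1}}-\frac1{a_t}=\frac{\kappa g_t}{1-z_t}\le\frac{2\kappa K}\gamma.
\end{align*}
Since $a_1\le1/K$, this gives $a_1/a_{T+1}\le1+2T\sqrt L\le T^2$. The $K$ accounts with $m=0$ therefore contribute at most $2KL/\kappa=2\sqrt{KTL}\le2B\sqrt L$.

So \eqref{eq:split} is at most $2B+1+2B\sqrt L\le5B\sqrt L$.
\end{proof}

\subsection{The pool against an expert}

\begin{lemma}\label{lem:expert}
For every expert $i$, $\E\bigl[\sum_{t=1}^T(c_t-\ell_{t,i})\bigr]\le7B\sqrt L$. For every expert $i$ and interval $\mathcal J$ of $n$ rounds,
\begin{align*}
\E\Biggl[\sum_{t\in\mathcal J}(c_t-\ell_{t,i})\Biggr]\le10\sqrt{KnL/\gamma}+5\gamma n\sqrt L.
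\end{align*}
\end{lemma}
\begin{proof}
Fix $m$ and let $\psi(a)=\int_a^1du/w_m(u)$. This function is non-negative and decreasing on $(0,1]$. We have $w_m(a(1-x))\ge(1-x)^2w_m(a)$ for $0\le x<1$, and the reverse inequality for $x\le0$. So for $z=(\eta_m+\kappa a)g\le1/2$ of either sign,
\begin{align*}
\psi(a(1-z))-\psi(a)&=\int_0^z\frac{a\,dx}{w_m(a(1-x))}\le\frac a{w_m(a)}\int_0^z\frac{dx}{(1-x)^2}\\
&=\frac g{1-z}\le g+2(\eta_m+\kappa a)g^2.
\end{align*}
Deposits only lower $\psi$. Sum this inequality over $\mathcal J$, whose first round we call $t_1$, and apply Lemma~\ref{lem:moments} to get
\begin{align}
\E\Biggl[\sum_{t\in\mathcal J}(c_t-\ell_{t,i})\Biggr]\le\E[\psi(a_{t_1,i,m})]+\frac{4\eta_mKn}\gamma+5\gamma n\sqrt L. \label{eq:interval}
\end{align}

For the first statement, take $m=0$ and $\mathcal J=[T]$. The middle term vanishes, and $\psi(a_{1,i,0})\le1/(\kappa a_{1,i,0})\le2K/\kappa\le2B$.

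For the second statement, let $\eta^*=\sqrt{\gamma L/(Kn)}$, which is at least $\eta_M$ by \eqref{eq:params}. If $\eta^*>2\eta_1$, then $n<4KL/\gamma$, and the sum is at most $n\le2\sqrt{KnL/\gamma}$. Otherwise, some $m\ge1$ has $\eta^*/2\le\eta_m\le\eta^*$. For this $m$, $\psi(a_{t_1,i,m})\le\ln(1/d)/\eta_m\le6L/\eta^*$. The first two terms of \eqref{eq:interval} then add up to at most $10\sqrt{KnL/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:valid} gives the incentive properties. Lemmas~\ref{lem:pool} and~\ref{lem:expert} give $\R_0\le12B\sqrt L$. For $S\ge1$, apply Lemma~\ref{lem:expert} to each of the at most $S+1\le2S$ intervals on which the comparator is constant. By Lemma~\ref{lem:pool} and the Cauchy--Schwarz inequality,
\[
\R_S\le10B\sqrt L+10\sqrt{2SKTL/\gamma}\le15\sqrt L\,\bigl(B+T\sqrt{KS/B}\bigr).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:eps}}\label{app:eps}

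\subsection{Lower bound}

We use $J=\lceil S/2\rceil$ epochs of $2\tau$ rounds each, where now $\tau=\lfloor T/(2J)\rfloor\ge K$. Define
\begin{align*}
\rho=K^{1/3}\tau^{2/3},\qquad f=\max\Bigl\{\sqrt{K\tau},\ \min\bigl\{\rho,\sqrt{K/\varepsilon}\bigr\}\Bigr\},
\end{align*}
so that $f\le\rho\le\tau$. We build a deterministic profile one epoch at a time, so that each epoch contributes at least $f/256$ to $\Reg(q)$. The contribution of an epoch does not depend on later epochs. Suppose that the earlier epochs have been fixed.

First try using $q^\circ$ throughout the epoch. If the expected number of rounds of the epoch with $I_t\ne1$ is at least $\rho$, the contribution is at least $\rho/4$ and we keep this choice.

Otherwise, some round $t_0$ among the first $\tau$ rounds of the epoch has $\E[1-\pi_{t_0,1}]\le\rho/\tau$. Let $q^{\mathrm{null}}$ follow $q^\circ$ in this epoch before $t_0$, and have all entries $1/2$ from $t_0$ on. From $t_0$ on, all experts share one belief, and it is the conditional probability of the outcome. So $\varepsilon$-IR gives $\E[\pi_{t+1,1}]\ge\E[\pi_{t,1}]-\varepsilon$. Over the window $\mathcal J=\{t_0,\dots,t_0+\tau-1\}$, the experts other than $1$ are therefore selected at most $\rho+\varepsilon\tau^2$ times in expectation.

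Let $k\in[K]$ be an expert with the smallest expected number $N$ of selections in $\mathcal J$ under $q^{\mathrm{null}}$. Then
\begin{align*}
N\le\min\Bigl\{\frac\tau K,\ \frac{4\max\{\rho,\varepsilon\tau^2\}}K\Bigr\}.
\end{align*}
Since $\tau\sqrt{K/\rho}=\rho$, it follows that $N\le\tau/2$ and $\sqrt N\le2\tau/f$.

Obtain $q$ from $q^{\mathrm{null}}$ by raising $q_{t,k}$ to $1/2+\Delta$ on $\mathcal J$, where $\Delta=f/(16\tau)\le1/16$. By the chain rule, the Kullback--Leibler divergence of the learner's history under $q^{\mathrm{null}}$ from its history under $q$ is $-\frac N2\ln(1-4\Delta^2)\le8N\Delta^2$. By Pinsker's inequality, the total variation distance is at most $2\Delta\sqrt N\le1/4$. So under $q$, the expected number of selections of $k$ in $\mathcal J$ is at most $N+\tau/4\le3\tau/4$. The epoch contributes at least $\frac14\cdot\Delta\cdot\frac\tau4=f/256$.

After the last epoch, set all entries to $1/2$. An optimal comparator needs at most one switch inside each epoch and one between consecutive epochs, so at most $2J-1\le S$ in total. Hence $\R_S\ge Jf/256$. Finally, $J\ge S/2$ and $J\tau\ge T/4$ give $Jf\ge2^{-5/3}F$, and so $\R_S\ge F/1000$.\qed

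\subsection{Upper bound}

Since $KS\le T$, we can write $F=\min\{(KS)^{1/3}T^{2/3},G\}$, where $G=\max\{\sqrt{KST},S\sqrt{K/\varepsilon}\}$. Algorithm~\ref{alg:accounts} with $B=\min\{(KS)^{1/3}T^{2/3},T/4\}$ has $\R_S\le30(KS)^{1/3}T^{2/3}\sqrt{\ln T}$. This follows from Theorem~\ref{thm:upper}, or from $\R_S\le T$ when $B=T/4$. It remains to achieve $\R_S\le5G\ln T$ when $\varepsilon>0$.

For $0<\eta\le1/(2K)$, start from the uniform distribution and update
\begin{align}
\pi_{t+1,i}=\pi_{t,i}+\eta\bigl(1-\ell(r_t,y_t)\bigr)\bigl(\one[I_t=i]-\pi_{t,i}\bigr)+\alpha\Bigl(\frac1K-\pi_{t,i}\Bigr),\qquad\alpha=2K\eta^2\le\eta. \label{eq:cross}
\end{align}
This is the reinforcement rule of \citet{cross1973} with a Fixed Share term. That term cancels the second-order error, as the loss bias of \citet{zimmert2024} does.

The update preserves total probability, and $\pi_{t+1,i}\ge(1-\eta-\alpha)\pi_{t,i}+2\eta^2$. By induction,
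\begin{align}
\pi_{t,i}\ge\frac{2\eta^2}{\eta+\alpha}\ge\eta. \label{eq:floor}
\end{align}
The expected update is
\begin{align*}
\Gamma_{t,i}(\boldsymbol r,y)=(1-\alpha)\pi_{t,i}+\frac\alpha K+\eta\pi_{t,i}\sum_{j\ne i}\pi_{t,j}\bigl(\ell(r_j,y)-\ell(r_i,y)\bigr),
\end{align*}
so the algorithm is strictly IC and $\alpha$-IR.

Write $\pi_{t+1,i}/\pi_{t,i}=1+u+u'$, where
\begin{align*}
u=\eta(1-\ell_{t,I_t})\Bigl(\frac{\one[I_t=i]}{\pi_{t,i}}-1\Bigr),\qquad u'=\frac{2\eta^2}{\pi_{t,i}}-\alpha.
\end{align*}
By \eqref{eq:floor}, $|u'|\le\eta$, and so $u+u'\ge-2\eta\ge-1/2$. We have $\E_{t-1}[u]=\eta\,\E_{t-1}[\ell_{t,I_t}-\ell_{t,i}]$ and $\E_{t-1}[u^2]\le\eta^2(1/\pi_{t,i}-1)$. Hence $\E_{t-1}[(u+u')^2]\le2\eta^2/\pi_{t,i}$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
\begin{align*}
\E_{t-1}\Bigl[\ln\frac{\pi_{t+1,i}}{\pi_{t,i}}\Bigr]\ge\eta\,\E_{t-1}[\ell_{t,I_t}-\ell_{t,i}]-\alpha.
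\end{align*}
Summing over each interval on which the comparator is constant, and using \eqref{eq:floor}, gives
\begin{align*}
\R_S\le\frac{(S+1)\ln(1/\eta)}\eta+2K\eta T.
\end{align*}

Take $\eta=\min\{\sqrt{\varepsilon/(2K)},\sqrt{S/(KT)}\}$. Then $\alpha\le\varepsilon$ and $S/\eta\le\sqrt2\,G$. Also $\eta\le1/(2K)$, because $T\ge4KS$. If $\eta\ge1/T$, then $\R_S\le2\sqrt2\,G\ln T+2G\le5G\ln T$. If $\eta<1/T$, then $\R_S\le T\le S/\eta\le\sqrt2\,G$.\qed

\section{Proof of Corollary~\ref{cor:variation}}\label{app:variation}

Let $\delta=(KV/T)^{1/4}\le1$, so that the claimed rate is $\delta T$. Let $S=\lfloor V/\delta\rfloor$. Then $S\ge1$ and $V/(2\delta)\le S\le V/\delta=\delta^3T/K\le T/2$.

\paragraph{Lower bound}
Let $B=\delta T/128\le KT/256$. If $\mathcal D_V>B$, we are done. Otherwise $\Reg(q^\circ)\le B$, since $q^\circ$ has zero variation. We have $KS/B\ge64\delta^2$, so $\Delta=\delta/(192\Lambda)$ satisfies \eqref{eq:delta}. In every realization of Definition~\ref{def:hard}, the mean losses have variation at most $\frac14(\frac12+2S\Delta)\le V$. Theorem~\ref{thm:core} gives $\mathcal D_V\ge\Delta T/384\ge10^{-5}\delta T/\ln(4T)$.

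\paragraph{Upper bound}
Run Algorithm~\ref{alg:accounts} with $B=\min\{\delta T,T/4\}$, which is at least $\sqrt{KT}$. If $\delta>1/4$, then $\mathcal D_V\le T\le4\delta T$. Otherwise $T\sqrt{KS/B}\le\delta T$, and so $\R_S\le30\delta T\sqrt{\ln T}$. Split $[T]$ into $S$ intervals of length at most $2T/S$. On each interval, compare with the expert whose mean loss is smallest in the first round. In any round, this expert is worse than the best by at most twice the variation within the interval. Hence $\mathcal D_V\le\R_S+4VT/S\le38\delta T\sqrt{\ln T}$.\qed

\section{Comparison with full information}\label{app:full}

Suppose that the learner sees every report. Let $d=1/(KT^2)$ and $0<\eta\le1/2$. Give each expert a reserve $(T+1-t)d$ and a single account, with
\begin{align*}
a_{1,i}=\frac{1-1/T}K,\qquad a_{t+1,i}=a_{t,i}\bigl(1-\eta(\ell_{t,i}-c_t)\bigr)+d,\qquad c_t=\frac{\sum_ja_{t,j}\ell_{t,j}}{\sum_ja_{t,j}},
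\end{align*}
where the losses are those of the reports. Let $\pi_{t,i}$ be the sum of the reserve and the account. This is \eqref{eq:wager} with exact losses and stakes $\eta a_{t,i}$, so the proof of Lemma~\ref{lem:wager} shows that it is strictly IC and IR.

The reserves total at most $1/T$, so the learner's expected loss in round $t$ is at most $c_t+1/T$. Each account stays in $[d,1]$. Since $\ln(1-x)\ge-x-x^2$ for $x\le1/2$, on any interval of $n$ rounds we have $\sum_t(c_t-\ell_{t,i})\le\ln(1/d)/\eta+\eta n$. Therefore
\begin{align*}
\R_S\le1+\frac{(S+1)\ln(KT^2)}\eta+\eta T.
\end{align*}
Tuning $\eta$, and using $\R_S\le T$ when the best value exceeds $1/2$, gives $\R_S=O(\sqrt{(S+1)T\ln(KT)})$. This is the rate of Fixed Share with honest experts.

\end{document}
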